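# LINK-FREE SPECTRAL ESTIMATION OF SINGLE-INDEX MODELS FOR PLANAR POINT PROCESSES WITH MANY SMOOTH COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the intensity of a planar point process is an unknown function $\rho$ of a linear combination of $p$ spatial covariates. We show that, if the covariates are smooth in space, the coefficient vector solves unbiased estimating equations that are linear and do not involve $\rho$. Two eigenvector computations then estimate it with mean squared error $O(p/|W|)$, the minimax rate, once the window has area $|W|\ge p^{1+\varepsilon}$. The link need only be measurable, non-constant and bounded away from zero and infinity. The law of the covariates is unknown and need not be Gaussian. We assume stationarity, mixing, moment bounds, twice differentiable covariates with non-degenerate gradients, and an unknown isotropic pair correlation function that is positive and suitably regular at the origin. For fixed $p$ the estimator is asymptotically normal. For smooth links and a class of non-differentiable covariates, a related estimator reaches any fixed accuracy in the same range of $p$.

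*Key words and phrases:* Computational-statistical gap, estimating equations, high-dimensional covariates, minimax rate, single-index model, spatial point processes.

## 1. Introduction

A spatial point pattern is usually recorded together with maps of environmental or demographic variables. One wants to know which combination of these variables drives the events, without first guessing the shape of its effect.

Let $X$ be a point process on $\mathbb R^2$ and $\mathbf Z$ a $p$-dimensional covariate field, both observed in $W_n=[0,n]^2$. Fang and Loh (2017) proposed that the intensity of $X$ given $\mathbf Z$ be modeled as

$$\lambda(s)=\rho(U(s)),\qquad U(s)=\beta_0^{\mathrm T}\mathbf Z(s),\qquad |\beta_0|=1,\tag{1.1}$$

with $\rho$ unknown. For fixed $p$ and smooth $\rho$, they proved consistency and asymptotic normality of the global maximizer of a profile Poisson likelihood. That criterion is not concave in general, and they remarked that direct methods are computationally preferable when $p$ is large. The direct methods of Guan (2008) and Guan and Wang (2010) adapt inverse regression (Li (1991)). They rely on Gaussian covariates or a linearity condition, and they fail for some links. The question is whether one can have the generality of the first approach at the cost of the second.

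For independent observations there is strong evidence that one cannot. Damian et al. (2024) constructed, for every $k$, a smooth bounded link for which statistical query and low-degree algorithms need about $p^{k/2}$ Gaussian observations. Without limits on computation, order $p$ would suffice.

We show that this obstacle disappears for smooth covariates in the plane. Under (1.1) the intensity is constant along the contour lines of $U$. Integrating by parts along these lines removes $\rho$ and leaves equations that are linear in $\beta_0$. Close pairs of events then indicate which of the equations are informative. Our main result, Theorem 2, gives an estimator with

$$E\min_{\pm}|\widehat\beta\pm\beta_0|^2\le C\,p/|W_n|\qquad\text{whenever } |W_n|\ge p^{1+\varepsilon}.$$

It requires stationarity, mixing, moment bounds, twice differentiable covariates with non-degenerate gradients, and an isotropic pair correlation function that is positive and regular at zero. The link is non-constant and bounded away from zero and infinity, but may be non-monotone and discontinuous. The link, the covariate law and the pair correlation function are all unknown. The estimator takes $O(p^2|W_n|+p^3)$ operations on average. Its rate is minimax, and the window condition is necessary up to the factor $p^\varepsilon$.

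The closest earlier idea for point processes is the variational estimator of Coeurjolly and Møller (2014). They obtained linear equations by spatial integration by parts when the link is known to be exponential. We eliminate an unknown link by using divergence-free test fields. The underlying constraint, that two maps have parallel gradients, is used in geophysical inversion (Gallardo and Meju (2003)). Choiruddin, Coeurjolly and Letué (2017) allowed diverging $p$ with a known link, and Lin et al. (2024) studied semiparametric intensities in fixed dimension.

In ordinary regression, Hristache, Juditsky and Spokoiny (2001) gave a direct estimator based on average derivatives, and Ahn et al. (2018) gave an eigenvector estimator for invertible links. Both begin by smoothing in $p$ dimensions. That dependent inputs can make a learning problem easier is known for Boolean functions observed along a random walk (Bshouty et al. (2005); Cornacchia, Mikulincer and Mossel (2026)). There the input law is a specified one.

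Section 2 derives the estimators and Section 3 gives the theory. Section 4 treats computation, Section 5 verifies the assumptions in examples, and Section 6 discusses limitations. Four lemmas are proved in the Appendix.

## 2. Method

For functions $F,G$ on the plane, put $\nabla^\perp F=(-\partial_2F,\partial_1F)^{\mathrm T}$ and

$$\{F,G\}=\partial_1F\,\partial_2G-\partial_2F\,\partial_1G=\nabla G^{\mathrm T}\nabla^\perp F .$$

Let $J(s)=(\partial_1\mathbf Z(s),\partial_2\mathbf Z(s))$, a $p\times2$ matrix.

**Proposition 1.** *Suppose that (1.1) holds, $\rho$ is bounded and Borel, and $\mathbf Z$ is continuously differentiable. For every smooth $\phi$ with compact support,*

$$E\Big[\sum_{s\in X}J(s)\nabla^\perp\phi(s)\,\Big|\,\mathbf Z\Big]^{\mathrm T}\beta_0=\int\rho(U)\{\phi,U\}\,ds=0.\tag{2.1}$$

*Proof.* The first equality is Campbell's formula. If $\rho$ is continuous with primitive $R$, the integrand is the divergence of $R(U)\nabla^\perp\phi$, so the integral vanishes. The finite signed measure $A\mapsto\int 1_A(U)\{\phi,U\}\,ds$ thus annihilates all bounded continuous functions, and is zero. ∎

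Fix a smooth radial probability density $K$ supported in $|s|\le1/2$, and let $K_h(s)=h^{-2}K(s/h)$ for $h\le1$. Define

$$\xi_h(x;X)=\sum_{s\in X}J(s)\nabla^\perp K_h(s-x),\qquad \xi_h(x;F)=\int F(s)J(s)\nabla^\perp K_h(s-x)\,ds .$$

By (2.1), $\beta_0$ is a null vector of

$$M_h=E[\xi_h(0;\lambda)\,\xi_h(0;\lambda)^{\mathrm T}].$$

This matrix is quadratic in $\lambda$, so we estimate it from pairs of events. For integer $n\ge16$ let $m_n=\lfloor n/2-\sqrt n\rfloor$, and take the subwindows

$$W'=[1,m_n]\times[1,n-1],\qquad W''=[n-m_n,n-1]\times[1,n-1].$$

With $\Psi_h(u)=\int\nabla^\perp K_h(s)\nabla^\perp K_h(s+u)^{\mathrm T}ds$, put

$$\widehat M_h=\frac1{|W'|}\sum J(s)\Psi_h(t-s)J(t)^{\mathrm T},\qquad \widehat S_h=\frac1{|W'|}\sum K_h(t-s)J(s)J(t)^{\mathrm T}.$$

The sums run over ordered pairs of distinct events $s,t$ with midpoint in $W'$. Both matrices are symmetric.

If $\mathbf Z$ is stationary and $X$ is Poisson given $\mathbf Z$, then $E\widehat M_h=M_h$. One step is then enough. For a bandwidth $h_0$, take

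$$\check\beta=\operatorname*{argmin}_{|b|=1}\ b^{\mathrm T}\widehat M_{h_0}b.\tag{2.2}$$

Clustering biases $\widehat M_h$. For small $h$ the bias is nearly a scalar multiple of $E\widehat S_h$, and so it has little effect on the pilot estimate

$$\widetilde\beta=\operatorname*{argmin}_{|b|=1}\ \frac{b^{\mathrm T}\widehat M_hb}{b^{\mathrm T}\widehat S_hb}.\tag{2.3}$$

The same device underlies the limited information estimator of Anderson and Rubin (1949). If $\widehat S_h$ is not positive definite, let $\widetilde\beta$ be any fixed unit vector.

The second step uses the pilot only to weight the equations (2.1), which are unbiased whatever the clustering. For a positive integer $Q$, let $B_j(u)=(1-|Qu-j|)_+$ for $|j|\le Q^2$. For a unit vector $a$, define

$$\widehat H_j(a)=\frac1{|W''|}\int_{W''}\xi_{h_0}\big(x;B_j(a^{\mathrm T}\mathbf Z)\big)\,\xi_{h_0}(x;X)^{\mathrm T}dx .$$

Stack these $p\times p$ matrices vertically into $\widehat H(a)$, and set

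$$\widehat\beta=\operatorname*{argmin}_{|b|=1}\ |\widehat H(\widetilde\beta)\,b|^2.\tag{2.4}$$

Each of (2.2)–(2.4) is a symmetric eigenvalue problem. The sign of $\beta_0$ is not identifiable, so we use the loss $d(a,b)=\min(|a-b|,|a+b|)$. For unit vectors, $d(a,b)$ is at most $\sqrt2$ times the length of the component of $a$ orthogonal to $b$.

## 3. Theoretical Results

A *cell* is a unit square of the integer grid. Consider two sets at distance at least $m$, each a union of at most $a$ cells. Take the total variation distance between the joint law of the restrictions of $(X,\mathbf Z)$ to them and the product of the two marginal laws. The mixing coefficient $\tau(m;a)$ is the supremum of this distance over all such pairs of sets.

We write $\|\cdot\|$ for the operator norm and $\|Y\|_k=(E|Y|^k)^{1/k}$. Inside expectations and probabilities, a field without an argument is evaluated at the origin.

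### 3.1. Assumptions

Fix constants $L,L_1,L_2,\ldots\ge1$ and a nondecreasing function $\varpi$ with $\varpi(r)\to0$ as $r\to0$. These define the *class* of models. Generic constants $c,C>0$ may depend on the class and on $K$, but never on $p\ge2$, on $n$, or on the member of the class. Conditions involving $k$ are required for all positive integers $k$.

**A1.** The pair $(X,\mathbf Z)$ is stationary. Given $\mathbf Z$, the process $X$ has intensity (1.1), second-order product density $\lambda(s)\lambda(t)g(|s-t|)$, and $k$th-order product density at most $L_k$.

**A2.** For $m,a\ge1$, $\tau(m;a)\le L_k\,a^Lm^{-k}$.

**A3.** The link is Borel with values in $[1/L,L]$. For each $r\in(0,1]$ there is a $C^1$ function $\rho_r:\mathbb R\to[0,L]$ with $|\rho_r'|\le1/r$ and $\|\rho(U)-\rho_r(U)\|_2\le\varpi(r)$.

**A4.** The paths of $\mathbf Z$ are $C^2$. For all unit vectors $b$ and $i,j\in\{1,2\}$,

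$$\|b^{\mathrm T}\mathbf Z\|_2\le L,\qquad \|J^{\mathrm T}b\|_2\ge1/L,\qquad \|J^{\mathrm T}b\|_k\le L_k,\qquad \|\partial_i\partial_jb^{\mathrm T}\mathbf Z\|_2\le L .$$

**A5.** The variable $U(0)$ has a density $f$. There is an open interval $I$ such that, for every unit $v\perp\beta_0$ and almost every $u\in I$,

$$f(u)\ge1/L,\qquad E\big[\{U,v^{\mathrm T}\mathbf Z\}^2\mid U=u\big]\ge1/L .$$

Moreover, $|\int\rho\chi'\,du|\ge1/L$ for some $\chi\in C_c^1(I)$ with $|\chi|,|\chi'|\le1$.

**A6.** We have $1/L\le g(0)\le L$, and one of the following holds for all $r\le1$:

(i) $|g(r)-g(0)|\le Lr^2$;

(ii) $|g(r)-g(0)|\le\varpi(r)$, and $\rho$ is $L$-Lipschitz.

REMARK 1. The form of the second-order density in A1 is the usual intensity-reweighted stationarity and isotropy of Baddeley, Møller and Waagepetersen (2000).

REMARK 2. Assumption A3 imposes no smoothness. For any one model, such approximations exist for some $\varpi$, because smooth functions are dense in $L^2$. The function $\varpi$ serves to make the bounds uniform.

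REMARK 3. Assumption A5 says that the contours of other covariate combinations cross those of the index. Its last part holds for some $L$ exactly when $\rho$ is not almost everywhere constant on $I$.

### 3.2. Identifiability

We first show that the equations (2.1) determine $\pm\beta_0$, with an eigenvalue gap that does not shrink with $p$.

**Theorem 1.** *Under A1 and A3–A5, there are $\kappa>0$ and $h_0\in(0,1]$, depending only on the class and $K$, such that for all $h\le h_0$,*

$$M_h\beta_0=0,\qquad v^{\mathrm T}M_hv\ge\kappa\quad\text{for all unit } v\perp\beta_0 .$$

*Proof.* The first claim is Proposition 1. For the second, fix $v$ and put $V=v^{\mathrm T}\mathbf Z$ and $D=\{U,V\}$. By A4 and Hölder's inequality, all moments of $D$ are bounded, and $\|\nabla D\|_{7/4}+\|\{D,V\}\|_{7/4}\le C$.

For $C^1$ fields $F,G$ that are jointly stationary with $V$,

$$E[F\{G,V\}]=-E[G\{F,V\}],\tag{3.1}$$

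provided that both integrands and $FG\nabla V$ are integrable. To see this, take expectations in $\int\{KFG,V\}\,ds=0$ and use $\int K=1$ and $\int\nabla K=0$.

*Step 1.* Let $q(u)=f(u)E[D^2\mid U=u]$. For $\psi\in C_c^1(\mathbb R)$, (3.1) gives

$$\int\psi'q\,du=E[D\{\psi(U),V\}]=-E[\psi(U)\{D,V\}].$$

Hence $q$ has an absolutely continuous version, with $q'(u)=f(u)E[\{D,V\}\mid U=u]$. Since $q$ is integrable and $\int|q'|\le C$, we have $q\le C$. On $I$, A5 gives $q\ge L^{-2}$ and $f\le Lq\le C$ almost everywhere. It follows that $\int_I|q'|^{7/4}\le C$.

*Step 2.* For $\psi\in C_c^1(I)$, let $\|\psi\|_*=\sup|\psi|+(\int|\psi'|^{7/4})^{4/7}$. Put $\Phi=\psi(U)D$ and $\Phi_h=K_h*\Phi$. We have $\nabla\Phi=\psi'(U)D\nabla U+\psi(U)\nabla D$, and $f\le C$ on $I$. Hölder's inequality therefore gives $\|\Phi\|_2+\|\nabla\Phi\|_{3/2}\le C\|\psi\|_*$. Consequently, with $C$ free of $h$,

$$\|\Phi_h-\Phi\|_{3/2}\le Ch\|\psi\|_*,\qquad \|\{\Phi_h,V\}\|_{4/3}\le C\|\psi\|_* .$$

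By stationarity, $E[\lambda\{\Phi_h,V\}]=E[\Phi\,v^{\mathrm T}\xi_h(0;\lambda)]$. In absolute value this is at most $C\|\psi\|_*(v^{\mathrm T}M_hv)^{1/2}$. Since $\|\lambda-\rho_r(U)\|_4\le(L\varpi(r))^{1/2}$, replacing $\lambda$ by $\rho_r(U)$ changes the left side by at most $C\|\psi\|_*\varpi(r)^{1/2}$. By (3.1),

$$E[\rho_r(U)\{\Phi_h,V\}]=-E[\Phi_h\,\rho_r'(U)D]=-\int\rho_r'\psi q\,du+O(\|\psi\|_*h/r).$$

Together these give

$$\Big|\int\rho_r'\psi q\,du\Big|\le C\|\psi\|_*\Big[(v^{\mathrm T}M_hv)^{1/2}+\varpi(r)^{1/2}+h/r\Big].\tag{3.2}$$

*Step 3.* By mollification, (3.2) extends to absolutely continuous $\psi$ with compact support in $I$ and $\|\psi\|_*<\infty$. Take $\psi=\chi/q$. The interval $I$ has length at most $L$, so Step 1 gives $\|\psi\|_*\le C$. The left side of (3.2) is now $|\int\rho_r\chi'|$. Because $f\ge1/L$ on $I$, this is at least $1/L-L\varpi(r)$. Choosing first $r$ and then $h_0$ small completes the proof. ∎

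### 3.3. Rate of convergence

From now on $h_0$ is fixed as in Theorem 1.

**Theorem 2.** *Let $\varepsilon>0$, assume A1–A5, and suppose that $|W_n|\ge p^{1+\varepsilon}$.*

*(a) If $g\equiv1$, then $E\,d(\check\beta,\beta_0)^2\le Cp/|W_n|$.*

*(b) Let $g$ be unknown and satisfy A6. There are $h_1>0$ and $Q_1$, depending only on the class, $K$ and $h_0$, such that for any fixed $h\le h_1$ and $Q\ge Q_1$,*

$$E\,d(\widehat\beta,\beta_0)^2\le Cp/|W_n|.$$

*Here $C$ depends only on the class, $\varepsilon$, $K$ and the tuning constants $h_0,h,Q$.*

*Proof.* (a) We have $E\widehat M_{h_0}=M_{h_0}$. By Theorem 1, Lemmas A.1 and A.2, and Weyl's inequality, the second smallest eigenvalue of $\widehat M_{h_0}$ is at least $\kappa/2$, except with probability $C/|W_n|$. When it is, the component of $\beta_0$ orthogonal to $\check\beta$ has length at most $2|\widehat M_{h_0}\beta_0|/\kappa$. Each of the $p$ coordinates of $\widehat M_{h_0}\beta_0$ has mean zero and, by Lemma A.3, variance at most $C/|W_n|$. Since $d^2\le2$, the claim follows.

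(b) First fix a non-random unit vector $a$ with $d(a,\beta_0)\le\delta$, where $\delta<1$ is chosen below. Changing the sign of $a$ only permutes the blocks of $\widehat H(a)$, so we may assume $|a-\beta_0|\le\delta$. Conditioning on $\mathbf Z$ gives

$$H_j(a):=E\widehat H_j(a)=E\big[\xi_{h_0}(0;B_j(a^{\mathrm T}\mathbf Z))\,\xi_{h_0}(0;\lambda)^{\mathrm T}\big].$$

Thus $H_j(a)\beta_0=0$, and Lemmas A.1 and A.3 yield

$$E|\widehat H(a)\beta_0|^2\le Cp/|W_n|.\tag{3.3}$$

Next we bound $\widehat H(a)$ from below on the complement of $\beta_0$. Let $c_j=\rho_r(j/Q)$ and $\lambda^*=\sum_jc_jB_j(a^{\mathrm T}\mathbf Z)$. The function $\sum_jc_jB_j$ takes values in $[0,L]$ and interpolates $\rho_r$ linearly on $[-Q,Q]$. By A3, A4 and Chebyshev's inequality,

$$\|\lambda^*-\lambda\|_2\le\varpi(r)+L\delta/r+1/(Qr)+L^2/Q .$$

For unit $b$, Hölder's inequality gives

$$\|b^{\mathrm T}\xi_{h_0}(0;\lambda^*-\lambda)\|_{4/3}\le C\|\lambda^*-\lambda\|_2,\qquad \|b^{\mathrm T}\xi_{h_0}(0;\lambda)\|_4\le C,$$

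with $C$ free of $r$, $\delta$ and $Q$. We can therefore choose $r$, and then $\delta$ and $Q_1$, so that for $Q\ge Q_1$,

$$\Big\|\sum_jc_jH_j(a)-M_{h_0}\Big\|\le\kappa/4.\tag{3.4}$$

By Lemma A.2, $\|\sum_jc_j\widehat H_j(a)-M_{h_0}\|\le\kappa/2$ except with probability $C/|W_n|$. When this holds, every $v\perp\beta_0$ satisfies

$$\frac\kappa2|v|\le\Big|\sum_jc_j\widehat H_j(a)v\Big|\le L(2Q^2+1)^{1/2}|\widehat H(a)v|.\tag{3.5}$$

Let $\widehat\beta(a)$ be the estimator (2.4) with $a$ in place of $\widetilde\beta$. Write $\widehat\beta(a)=t\beta_0+v$, with $|t|\le1$ and $v\perp\beta_0$. By minimality,

$$|\widehat H(a)v|\le|\widehat H(a)\widehat\beta(a)|+|\widehat H(a)\beta_0|\le2|\widehat H(a)\beta_0|.$$

With (3.3) and (3.5), this gives $E\,d(\widehat\beta(a),\beta_0)^2\le Cp/|W_n|$, uniformly in $a$.

Finally, $\widetilde\beta$ and $\widehat H(\cdot)$ depend on two unions of at most $n^2$ cells, at distance at least $\sqrt n$. Treating them as independent changes the risk by at most $2\tau(\sqrt n;n^2)\le C/|W_n|$. By Lemma A.4, $\Pr(d(\widetilde\beta,\beta_0)>\delta)\le C/|W_n|$ for $h\le h_1$. Conditioning on $\widetilde\beta$ completes the proof. ∎

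The tuning constants do not change with $n$. The pilot may remain biased, and the splines approximate $\rho$ only roughly. Neither error biases the final equations.

### 3.4. Asymptotic normality

**Theorem 3.** *Fix one model satisfying A1–A6, and take $h,Q$ as in Theorem 2(b). Choose the sign so that $\widehat\beta^{\mathrm T}\beta_0\ge0$. As $n\to\infty$, $d(\widetilde\beta,\beta_*)\to0$ in probability for some unit vector $\beta_*$, and*

$$|W''|^{1/2}(\widehat\beta-\beta_0)\xrightarrow{D}N\big(0,\;H^+\Omega(H^+)^{\mathrm T}\big).$$

*Here $H^+$ is the Moore–Penrose inverse of $H=E\widehat H(\beta_*)$, and $\Omega=\int E[\zeta(0)\zeta(x)^{\mathrm T}]dx$, where $\zeta(x)$ stacks the vectors $\xi_{h_0}(x;B_j(\beta_*^{\mathrm T}\mathbf Z))\,\xi_{h_0}(x;X)^{\mathrm T}\beta_0$.*

*Proof.* By Lemma A.4, every unit minimizer of $b^{\mathrm T}(E\widehat M_h)b/b^{\mathrm T}(E\widehat S_h)b$ lies within $\delta<1$ of $\pm\beta_0$. The minimizing eigenspace thus contains no unit vector orthogonal to $\beta_0$, so it is spanned by one vector $\beta_*$. By Lemma A.3 the two sample matrices converge to their means. Hence $\widetilde\beta\to\beta_*$ in probability after a choice of sign, which does not affect $\widehat\beta$.

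As before, we may treat $\widetilde\beta$ as independent of $\widehat H(\cdot)$. Put $N=|W''|$. The vector $(\widehat H(a)-\widehat H(\beta_*))\beta_0$ is an average of centered cell terms. Their $L^4$ norms tend to zero as $a\to\beta_*$, because the $B_j$ are bounded and continuous. Lemma A.3 then gives, for $\widehat H=\widehat H(\widetilde\beta)$,

$$N^{1/2}\widehat H\beta_0=N^{1/2}\widehat H(\beta_*)\beta_0+o_p(1)\xrightarrow{D}N(0,\Omega).$$

The same lemma and the continuity of $E\widehat H(a)$ give $\widehat H\to H$ in probability. By (3.4), the kernel of $H$ is spanned by $\beta_0$.

By Theorem 2, $\widehat\beta=\beta_0+v+O_p(N^{-1})$ with $v\perp\beta_0$ and $v=O_p(N^{-1/2})$. Also $\widehat H^{\mathrm T}\widehat H\widehat\beta=\mu\widehat\beta$, where $0\le\mu\le|\widehat H\beta_0|^2=O_p(N^{-1})$. Therefore

$$H^{\mathrm T}Hv=-H^{\mathrm T}\widehat H\beta_0+o_p(N^{-1/2}),$$

and so $v=-H^+\widehat H\beta_0+o_p(N^{-1/2})$. ∎

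### 3.5. Optimality

In this subsection $X$ is Poisson given $\mathbf Z$, and $\mathbf Z$ has independent standard Gaussian components as in Section 5.1. For a fixed non-constant Lipschitz link with values in $[1/L,L]$, all $p$ and $\beta_0$ then belong to one class. The two lower bounds below use standard arguments.

**Proposition 2.** *For any such link, even if it is known, every estimator $\bar\beta$ satisfies*

$$\sup_{\beta_0}E\,d(\bar\beta,\beta_0)^2\ge c\min(1,p/|W_n|).$$

*Proof.* For $e\in\{-1,1\}^{p-1}$, let $\beta_e=((1-(p-1)t^2)^{1/2},te)$, where $t^2=\min(c_0/|W_n|,1/(4p))$. These vectors have positive inner products. Hence $d(\beta_e,\beta_{e'})^2$ is $4t^2$ times the Hamming distance between $e$ and $e'$. For neighboring $e,e'$, the Kullback–Leibler divergence is at most

$$|W_n|\,E[(\lambda_e-\lambda_{e'})^2/\lambda_{e'}]\le C|W_n|t^2\le1/2$$

when $c_0$ is small. Replacing $\bar\beta$ by the nearest $\beta_e$ at most doubles its error. Assouad's lemma (Tsybakov (2009, Thm. 2.12)) bounds the maximal expected Hamming error below by $c(p-1)$, and the claim follows. ∎

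Inverse regression moments and Poisson likelihood gradients depend on $X$ through averages $|W_n|^{-1}\sum_{s\in X\cap W_n}F(\mathbf Z(s))$. In the statistical query model of such methods, an algorithm adaptively submits functions $F:\mathbb R^p\to[-1,1]$. It receives $E[\lambda F(\mathbf Z)]$ up to an arbitrary error of size at most $|W_n|^{-1/2}$. The correlation argument of Szörényi (2009) shows that no such algorithm matches Theorem 2.

**Proposition 3.** *For every positive integer $k$ there is a smooth non-constant Lipschitz link with values in $[1,3]$ that has the following property. If $p$ is large and $|W_n|\le p^k$, a deterministic algorithm of this kind that always achieves $d\le1/2$ needs at least $\exp(c\sqrt p)$ queries.*

*Proof.* Take a nonzero $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le1$ that is orthogonal, under $N(0,1)$, to all polynomials of degree below $4k+4$. Let $\rho=2+\psi$. Random choice gives $\exp(c\sqrt p)$ unit vectors whose inner products are at most $p^{-1/4}$ in absolute value. By the Hermite expansion, the corresponding variables $\psi(\beta^{\mathrm T}\mathbf Z)$ have covariances at most $p^{-k-1}$ in absolute value.

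Suppose that $m$ of these vectors satisfy $|E[F(\mathbf Z)\psi(\beta^{\mathrm T}\mathbf Z)]|>p^{-k/2}$. The Cauchy–Schwarz inequality gives $m^2p^{-k}\le m+m^2p^{-k-1}$, so $m\le2p^k$. The answer $2E[F(\mathbf Z)]$ therefore excludes at most $2p^k$ candidates. Any two candidates are at distance more than 1, so all but one must be excluded. ∎

### 3.6. Covariates without derivatives

For rough covariates (2.1) is unavailable, but an approximate version survives. Let $\mathbf Z_h=K_h*\mathbf Z$, with derivative matrix $J_h$, and let $U_h=\beta_0^{\mathrm T}\mathbf Z_h$. Let $\bar\beta_h$ be a unit eigenvector for the smallest eigenvalue of

$$\widehat R_h=\frac1{|W'|}\int_{W'}\sum_{s\ne t\in X}J_h(x)\nabla^\perp K_h(x-s)\nabla^\perp K_h(x-t)^{\mathrm T}J_h(x)^{\mathrm T}dx .$$

The class now includes a positive function $\sigma$ with $\sigma(h)\to0$ as $h\to0$. We replace A3–A6 by the following conditions, required for all $h\le1/L$.

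**B1.** The paths of $\mathbf Z$ are continuous, and $\|b^{\mathrm T}(\mathbf Z(u)-\mathbf Z(0))\|_k\le L_k\sigma(h)$ for unit $b$ and $|u|\le h$. For unit $v\perp\beta_0$ and $r>0$,

$$\Pr\big(|\{U_h,v^{\mathrm T}\mathbf Z_h\}|\le r\sigma(h)^2/h^2\big)\le\varpi(r).$$

**B2.** The functions $\rho$ and $\rho'$ are bounded by $L$, $\rho'$ is $L$-Lipschitz, and $\|\rho'(U)\|_2\ge1/L$. Also $1/L\le g(0)\le L$, and $|g(r)-g(0)|\le\varpi(h)\sigma(h)^2$ for $r\le h$.

**Theorem 4.** *Assume A1, A2, B1 and B2, and let $\delta,\varepsilon>0$. For every fixed $h$ below a threshold that does not depend on $p$,*

$$\Pr(d(\bar\beta_h,\beta_0)>\delta)\le C/|W_n|\qquad\text{whenever }|W_n|\ge p^{1+\varepsilon},$$

*where $C$ may depend on $\delta$, $\varepsilon$ and $h$.*

*Proof.* Write $\sigma=\sigma(h)$ and $\lambda_h=K_h*\lambda$. Since $\int\nabla K_h=0$, B1 gives $\|J_h^{\mathrm T}b\|_k\le C_k\sigma/h$. Taylor's formula gives $\|\nabla\lambda_h-\rho'(U)\nabla U_h\|_4\le C\sigma^2/h$.

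Take brackets with $\mathbf Z_h$ coordinatewise. By A1 and B2, $E\widehat R_h$ is within $C\varpi(h)\sigma^4/h^4$ in norm of $g(0)E[\{\lambda_h,\mathbf Z_h\}\{\lambda_h,\mathbf Z_h\}^{\mathrm T}]$. Hence

$$\|(h/\sigma)^4E\widehat R_h-g(0)R\|\le C(\sigma+\varpi(h)),\qquad R=(h/\sigma)^4E[\rho'(U)^2\{U_h,\mathbf Z_h\}\{U_h,\mathbf Z_h\}^{\mathrm T}].$$

Clearly $R\beta_0=0$. By B2, $\Pr(|\rho'(U)|\ge1/(2L))\ge c$. Choosing $r$ in B1 with $\varpi(r)\le c/2$ shows that $v^{\mathrm T}Rv\ge c'$ for unit $v\perp\beta_0$, where $c'>0$ is free of $h$.

Given $\eta>0$, take $h$ small. By Lemmas A.1 and A.2, $\|(h/\sigma)^4\widehat R_h-g(0)R\|\le\eta$ except with probability $C/|W_n|$. When this holds, $g(0)\bar\beta_h^{\mathrm T}R\bar\beta_h\le2\eta$, and so $d(\bar\beta_h,\beta_0)^2\le4L\eta/c'$. ∎

## 4. Implementation

The estimators (2.2) and (2.3) use only the event locations and the covariate gradients at the events. The expected number of pairs involved is $O(|W_n|)$.

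In $\widehat H$, both the integral over $x$ and the integral defining $\xi_{h_0}(x;B_j(a^{\mathrm T}\mathbf Z))$ may be replaced by Riemann sums on the grid $\ell^{-1}\mathbb Z^2$. Theorem 2(b) remains true for a large fixed integer $\ell$. Indeed, $E[\xi_{h_0}(x;X)\mid\mathbf Z]^{\mathrm T}\beta_0=0$ at every $x$, so quadrature introduces no bias in (3.3). The moment bounds of Lemma A.1 still hold. The bound (3.4) acquires an extra term $C(\omega(2/\ell)+1/\ell)$, with $\omega$ as in the proof of Lemma A.4, and this tends to zero uniformly in $p$.

The mesh therefore need not shrink with $n$ or $p$. Counting a symmetric eigenvalue problem as $O(p^3)$ operations, the expected total cost is $O(p^2|W_n|+p^3)$.

## 5. Examples

### 5.1. Non-Gaussian covariates and arbitrary links

Let $\mathbf Y$ consist of $m\ge p$ independent copies of a centered, stationary, isotropic Gaussian field with unit variance and a smooth, compactly supported covariance. Let $\mathbf Z=T(\mathbf Y)$, where $T:\mathbb R^m\to\mathbb R^p$ is an unknown $C^2$ map with $ET(\mathbf Y)=0$. Writing $T_b=b^{\mathrm T}T$ and $\|\cdot\|_F$ for the Frobenius norm, assume that for all unit $b$,

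$$1/L\le|\nabla T_b|\le L,\qquad \|\nabla^2T_b\|_F\le L .$$

This allows a fixed number of layers of well-conditioned linear maps and smooth bi-Lipschitz coordinatewise distortions with bounded second derivatives. The covariates can thus be skewed and nonlinearly dependent. The identity map gives the field used in Section 3.5.

Fix $\alpha>0$, a bounded open interval $I$, and any Borel link with values in $[1/L,L]$ that is not almost everywhere constant on $I$. Then A3–A5 hold, with common constants, for all $p,m,T,\beta_0$ such that $I$ lies between the $\alpha$ and $1-\alpha$ quantiles of $U(0)$.

For A4, note that the first derivatives of $\mathbf Y$ at the origin are independent $N(0,\gamma)$ variables, for some $\gamma>0$, and are independent of $\mathbf Y(0)$. This gives the bounds on $J^{\mathrm T}b$. The Gaussian Poincaré inequality bounds $\|b^{\mathrm T}\mathbf Z\|_2$. Given $\mathbf Y(0)=y$, the variable $\partial_i\partial_jb^{\mathrm T}\mathbf Z(0)$ has variance at most $C$ and mean $\gamma1_{i=j}(\Delta T_b(y)-y^{\mathrm T}\nabla T_b(y))$. The Hermite expansion gives

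$$E\big(\Delta T_b(\mathbf Y)-\mathbf Y^{\mathrm T}\nabla T_b(\mathbf Y)\big)^2=E|\nabla T_b(\mathbf Y)|^2+E\|\nabla^2T_b(\mathbf Y)\|_F^2\le2L^2 .$$

For A5, $E[\{U,v^{\mathrm T}\mathbf Z\}^2\mid\mathbf Y(0)]$ equals $2\gamma^2$ times the Gram determinant of $\nabla T_{\beta_0}$ and $\nabla T_v$. It is therefore at least $2\gamma^2L^{-4}$. The density $f$ exists because $T_{\beta_0}$ has no critical points. By the Gaussian isoperimetric inequality (Borell (1975)), the standard normal quantile of $\Pr(U\le u)$ increases at rate at least $1/L$. Hence $f\ge c(\alpha)/L$ on $I$.

For A3, Step 1 of the proof of Theorem 1 now gives $f\le C$ on the whole line. Since also $\|U\|_2\le L$, mollifications of $\rho$ converge in the required sense, uniformly over these models.

### 5.2. Clustered patterns and rough covariates

Take a stationary Poisson or Thomas process of intensity $L$, independent of $\mathbf Z$, and keep each point $s$ with probability $\lambda(s)/L$. Then A1 and A6(i) hold, with $g(r)=1+c_1e^{-c_2r^2}$ and $c_1\ge0$.

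For A2 in the Thomas case, delete all offspring displaced by $m/2$ or more. This makes the patterns on two sets at distance $m$ independent, and alters them with probability at most $Cae^{-cm^2}$. Since $\mathbf Z$ has finite range, A2 follows.

For Theorem 4, let $\mathbf Z$ have independent Gaussian components with a common spherical covariance. Like the exponential covariance simulated by Fang and Loh (2017), it is linear at the origin. The vectors $\nabla U_h(0)$ and $\nabla v^{\mathrm T}\mathbf Z_h(0)$ are independent isotropic Gaussians with variance of exact order $1/h$. Thus B1 holds with $\sigma(h)=h^{1/2}$, and both point processes above meet the condition on $g$ in B2.

## 6. Discussion

In most asymptotic work on intensity models, spatial dependence of the covariates is a complication. Here it is what makes the problem tractable. Nearby events have nearby covariate vectors however large $p$ is, whereas independent design points in high dimension are far apart. Some such structure is needed by the method: covariates that are constant on pixels and independent between them lead back to ordinary single-index regression.

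Several limitations remain. We prove rate optimality but not semiparametric efficiency, and the constants may be large. We give no data-driven choice of $h_0$, $h$ and $Q$, and report no simulations. Assumption A6 excludes repulsive processes with $g(0)=0$. For rough covariates we obtain any fixed accuracy, but not the minimax rate. Finally, because (2.1) is linear in $\beta_0$, it may offer a convex route to the variable selection problem posed by Fang and Loh (2017).

## Appendix

A *local array* $(Y_i)_{i\in\mathbb Z^2}$ is obtained by applying one fixed function to the data in cell $i$ and its eight neighbors, translated to the origin. A local array of $p\times p$ matrices is *regular* if $\|b^{\mathrm T}Y_ib'\|_k\le C_k$ for all unit $b,b'$ and all $k$, with $C_k$ free of $p$.

**Lemma A.1.** *Under A1 and A4, each of $\widehat M_h$, $\widehat S_h$ and $\widehat H_j(a)$ is the average of a regular array over the cells of $W'$ or $W''$. The constants may depend on the bandwidth but not on $a$. Under A1 and B1, the same holds for $\widehat R_h$.*

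*Proof.* Split each sum by the cell containing the midpoint, and each integral by the cell containing $x$. Let $A$ be the corresponding block of nine cells and $F_b(s)=|J(s)^{\mathrm T}b|$. In the first three cases, $|b^{\mathrm T}Y_ib'|\le CG_bG_{b'}$, where

$$G_b=\int_AF_b\,ds+\sum_{s\in X\cap A}F_b(s).$$

Expand the $k$th power of the sum according to which points coincide. By A1, its expectation is at most a constant times a finite sum of integrals $\int_{A^l}E\prod_{j\le l}F_b(s_j)^{k_j}\,ds_1\cdots ds_l$, with $\sum k_j=k$. These are bounded by Hölder's inequality and A4. Hence $\|G_b\|_k\le C_k$.

For $\widehat R_h$, use the bound $CX(A)^2\int_A|J_h^{\mathrm T}b|\,|J_h^{\mathrm T}b'|\,dx$ and Hölder's inequality. ∎

**Lemma A.2.** *Assume stationarity and A2. Let $\overline Y$ be the average of a regular array over $W'$ or $W''$, and let $\eta,\varepsilon>0$. If $|W_n|\ge p^{1+\varepsilon}$, then*

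$$\Pr(\|\overline Y-E\overline Y\|>\eta)\le C/|W_n|,$$

*where $C$ may depend on $\eta$, $\varepsilon$ and the constants $C_k$.*

*Proof.* Let $N\asymp|W_n|$ be the number of cells. We may assume that $N$ is large. Put $\nu=\varepsilon/(4+4\varepsilon)$, so that $p\le CN^{1-4\nu}$.

Summing over coordinates gives $\|EY_i^{\mathrm T}Y_i\|+\|EY_iY_i^{\mathrm T}\|\le Cp$. Bounding by the Frobenius norm gives $E\|Y_i\|^k\le(C_kp)^k$ for $k\ge2$. Hence $\Pr(\|Y_i\|>pN^\nu)\le CN^{-2}$. Replace $Y_i$ by zero when its norm exceeds $pN^\nu$. This changes $\overline Y$ with probability at most $C/N$. By the Cauchy–Schwarz inequality, it changes $E\overline Y$ by at most $C/N$ in norm.

Let $m=\lceil N^\nu\rceil+3$, and split the cells into $m^2$ residue classes modulo $m$. Each class has at most $CN/m^2$ cells. Separating one cell at a time shows that the joint law within a class is within $N\tau(m-3;9N)\le CN^{-2}$ of the product law.

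The matrix Bernstein inequality (Tropp (2012, Thm. 1.6)) states that independent centered $p\times p$ matrices $A_i$ with $\|A_i\|\le R$ satisfy

$$\Pr\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2/2}{w+Rt/3}\Big),$$

where $w=\max(\|\sum EA_iA_i^{\mathrm T}\|,\|\sum EA_i^{\mathrm T}A_i\|)$. Apply it within each class, with $t=\eta N/(2m^2)$, $R=2pN^\nu$ and $w\le CpN/m^2$. The ratio in the exponent is at least $cN^{1-3\nu}/p\ge cN^\nu$. A union bound over the $m^2\le CN$ classes completes the proof. ∎

**Lemma A.3.** *Assume stationarity and A2. A centered real local array satisfies $E(\sum_{i\in\mathcal I}Y_i)^2\le C\,\#\mathcal I\,\|Y_0\|_4^2$ for every finite set $\mathcal I$. For a fixed such array with $\|Y_0\|_4<\infty$, its sum over $W''$, divided by $|W''|^{1/2}$, converges in law to $N(0,\sum_iEY_0Y_i)$.*

*Proof.* For $|i|\ge6$, the covariance inequality of Davydov (1968) gives $|EY_0Y_i|\le C\tau(|i|-5;9)^{1/2}\|Y_0\|_4^2$. This is summable, which proves the first claim.

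For the second, use square blocks of side $\ell=\lfloor n^{1/4}\rfloor$ separated by corridors of width $\lfloor n^{1/8}\rfloor$. There are $o(n^2)$ cells outside complete blocks, and they are negligible by the first claim. By A2, the block sums are independent up to $o(1)$ in total variation. Their variances divided by $\ell^2$ tend to $\sum_iEY_0Y_i$, and their fourth moments are $O(\ell^8)$. The Lyapunov sum is $O(\ell^6/n^2)\to0$. ∎

**Lemma A.4.** *Assume A1–A6 and let $\delta>0$. There is $h_1>0$, free of $p$, such that for each fixed $h\le h_1$ and $|W_n|\ge p^{1+\varepsilon}$,*

$$\Pr(d(\widetilde\beta,\beta_0)>\delta)\le C/|W_n|,$$

*where $C$ may depend on $\delta$, $\varepsilon$ and $h$. Moreover, $E\widehat S_h$ is positive definite, and if the matrices in (2.3) are replaced by their means, every minimizer is within $\delta$ of $\pm\beta_0$.*

*Proof.* Put $F_b=\lambda J^{\mathrm T}b$, and define

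$$\omega(h)=\sup_{|b|=1,\,|u|\le h}\|F_b(u)-F_b(0)\|_2,\qquad \theta(h)=\sup_{r\le h}|g(r)-g(0)| .$$

By A4, $\omega(h)\le Ch+C\sup_{|u|\le h}\|\lambda(u)-\lambda(0)\|_4$. Taking $r=\sqrt h$ in A3 gives $\|\lambda(u)-\lambda(0)\|_2\le2\varpi(\sqrt h)+C\sqrt h$. As $\lambda$ is bounded, $\omega(h)\to0$ uniformly over the class. If $\rho$ is $L$-Lipschitz, then $\omega(h)\le Ch$. Under either form of A6, therefore,

$$\theta(h)\,\omega(h)^2/h^2\to0\quad\text{uniformly as }h\to0.\tag{A.1}$$

Let $A(u)$ be an even function, supported in $|u|\le h$, whose values are symmetric $2\times2$ matrices. Define the symmetric matrix

$$\Gamma(A)=\int E[\lambda(0)\lambda(u)J(0)A(u)J(u)^{\mathrm T}]\,du .$$

By stationarity, with $D_u=F_b(u)-F_b(0)$,

$$E[F_b(0)^{\mathrm T}A(u)F_b(u)]=E[F_b(0)^{\mathrm T}A(u)F_b(0)]-\tfrac12E[D_u^{\mathrm T}A(u)D_u].$$

If $\int A=aI_2$, it follows that

$$\|\Gamma(A)-aS_0\|\le\tfrac12\omega(h)^2\int\|A\|,\qquad S_0=E[\lambda^2JJ^{\mathrm T}].\tag{A.2}$$

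The eigenvalues of $S_0$ lie in $[L^{-4},C]$. By A1,

$$M_h=\Gamma(\Psi_h),\qquad E\widehat M_h=\Gamma(g\Psi_h),\qquad E\widehat S_h=\Gamma(gK_hI_2).$$

By (A.2), for small $h$ the eigenvalues of $E\widehat S_h$ lie in $[2s_1,s_2/2]$, with $s_1,s_2>0$ free of $h$.

Integration by parts gives $\Psi_h=-\nabla^\perp(\nabla^\perp)^{\mathrm T}(K_h*K_h)$. Thus $\Psi_h$ is even, symmetric and rotation equivariant, and $\int\|\Psi_h\|\le Ch^{-2}$. Since $g$ is radial, the symmetric matrix $\int(g-g(0))\Psi_h$ commutes with rotations and is a multiple of $I_2$. For small $h$ we can therefore choose a scalar $c_h$, with $|c_h|\le C\theta(h)h^{-2}$, such that

$$A_h=(g-g(0))\Psi_h-c_h\,gK_hI_2$$

has integral zero. Then $\int\|A_h\|\le C\theta(h)h^{-2}$, and (A.2) gives

$$\|E(\widehat M_h-c_h\widehat S_h)-g(0)M_h\|=\|\Gamma(A_h)\|\le C\theta(h)\omega(h)^2/h^2 .$$

Given $\eta>0$, use (A.1) to choose $h_1\le h_0$ so that this is at most $\eta/2$ for all $h\le h_1$. Put $\widehat G=\widehat M_h-c_h\widehat S_h$. By Lemmas A.1 and A.2, except with probability $C/|W_n|$, we have $\|\widehat G-g(0)M_h\|\le\eta$ and the eigenvalues of $\widehat S_h$ lie in $[s_1,s_2]$.

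Subtracting $c_h$ from the ratio in (2.3) does not change its minimizer. On the event just described, therefore,

$$\frac{\widetilde\beta^{\mathrm T}\widehat G\widetilde\beta}{\widetilde\beta^{\mathrm T}\widehat S_h\widetilde\beta}\le\frac{\beta_0^{\mathrm T}\widehat G\beta_0}{\beta_0^{\mathrm T}\widehat S_h\beta_0}\le\frac\eta{s_1}.$$

By Theorem 1,

$$\frac{\kappa}{2L}\,d(\widetilde\beta,\beta_0)^2\le g(0)\,\widetilde\beta^{\mathrm T}M_h\widetilde\beta\le\eta\,(1+s_2/s_1).$$

Taking $\eta$ small proves the first claim. The same inequalities hold for the mean matrices, which proves the second. ∎
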